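\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\classF}{\mathscr{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}

\title{Interpolation Barriers under Uniform Nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
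\maketitle

\begin{abstract}
A function is uniformly nondegenerate when its curvature stays in the union of a negative and a positive interval. Su, Zhang, and Zhao characterized these functions by three-point descent--ascent inequalities, which reduce in a limit to the interpolation inequality of smooth strongly convex optimization. We prove two barriers to an interpolation theorem for this class. Both hold whenever the two intervals have positive length, even if the interpolant may use extra dimensions. First, there are arbitrarily large first-order data sets in which every subset containing at most a fixed fraction of the points is interpolable, while the whole set is not, even after the intervals are widened by a small fixed margin. Second, for ten or more points the cone of interpolable Gram data has no semidefinite representation of any size. For rational endpoints and a variable number of points, membership in this cone is coNP-hard. If either interval is a single point, a semidefinite representation exists.
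\end{abstract}

\noindent\textbf{Key words.} uniform nondegeneracy, descent--ascent inequalities, interpolation, performance estimation, copositive matrices

\noindent\textbf{MSC codes.} 90C26, 90C22, 90C60

\section{Introduction}

The worst-case analysis of first-order methods on smooth strongly convex functions rests on an interpolation theorem. Finitely many points, gradients, and values come from such a function exactly when every pair of them satisfies one quadratic inequality~\cite{thg}. A proof that uses only this inequality therefore loses no information, and the exact performance of a fixed-step method is the value of a semidefinite program~\cite{dt,thg}.

Su, Zhang, and Zhao~\cite{szz1,szz2} have developed a first-order theory in which curvature may take either sign. For $L_\pm\ge\mu_\pm>0$, their class $\classF_{\mu_\pm,L_\pm}(\R^d)$ of \emph{uniformly nondegenerate} functions consists of the $E\in C^1(\R^d)$ whose gradient $g:=\nabla E$ satisfies
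\begin{equation}\label{eq:secants}
\norm{\Delta g-\tfrac{\mu_+-\mu_-}{2}\Delta x}\ge\tfrac{\mu_++\mu_-}{2}\norm{\Delta x},\qquad
\norm{\Delta g-\tfrac{L_+-L_-}{2}\Delta x}\le\tfrac{L_++L_-}{2}\norm{\Delta x}
\end{equation}
for all increments $\Delta x=x_1-x_2$ and $\Delta g=g(x_1)-g(x_2)$. For $C^2$ functions this means that every Hessian has its spectrum in $\mathcal S:=[-L_-,-\mu_-]\cup[\mu_+,L_+]$.

The main structural result of~\cite{szz2} characterizes this class by the \emph{descent--ascent inequalities} (DAI)
\[
\rho_+\Phi_+(x,y)+\rho_-\Phi_-(x,z)\ge\ip{\nabla_x\Phi_+(x,y)}{\nabla_x\Phi_-(x,z)},\qquad x,y,z\in\R^d.
\]
Here $\Phi_\pm(x,y):=\frac12\norm{x-y}^2\mp D_E(x,y)/\Lambda_\pm$ and $D_E(x,y):=E(x)-E(y)-\ip{g(y)}{x-y}$, and the parameters $(\rho_\pm,\Lambda_\pm)$ range over an explicit semialgebraic set. When the negative interval recedes to infinity, DAI turns into the interpolation inequality of~\cite{thg}.

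That characterization concerns functions given on the whole space, whereas an algorithm sees finitely many points. We ask whether DAI, or some strengthening of it, also characterizes the finite data that the class can produce.

\subsection{Main Results}

Since the theory in~\cite{szz1,szz2} is dimension-free, we let the interpolant use extra coordinates. We call $(x,g(x),E(x))$ the \emph{jet} of $E$ at $x$.

\begin{definition}
A data set $\D=(x_i,g_i,E_i)_{i=1}^N$ in $\R^{d_0}\times\R^{d_0}\times\R$ is \emph{interpolable} in $\classF_{\mu_\pm,L_\pm}$ if, after padding its vectors with zeros, it consists of jets of some $E\in\classF_{\mu_\pm,L_\pm}(\R^d)$ with $d\ge d_0$. Its \emph{Gram data} are the values $E_i$ and the Gram matrix of $x_1,\dots,x_N,g_1,\dots,g_N$. We write $\K_N$ for the set of Gram data of interpolable data sets of size $N$.
\end{definition}

The class is preserved by orthogonal changes of variables, direct sums, and the scalings $E\mapsto t^2E(\cdot/t)$. Hence interpolability depends only on the Gram data, and $\K_N$ is a convex cone.

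Our first result excludes every condition that inspects a bounded number of points at a time, whatever its form.

\begin{theorem}\label{thm:local}
Suppose $L_+>\mu_+$ and $L_->\mu_-$. There are $c>0$ and $0<\eta<\min\{\mu_+,\mu_-\}$, depending only on these four endpoints, and data sets $\D$ in $\R^N$ of arbitrarily large size $N$, such that:
\begin{enumerate}
\item every subset of $\D$ of size at most $cN$ is interpolable in $\classF_{\mu_\pm,L_\pm}$;
\item $\D$ is not interpolable in $\classF_{\mu_\pm-\eta,\,L_\pm+\eta}$.
\end{enumerate}
\end{theorem}

For large $N$, these data satisfy every instance of DAI and every other valid inequality on at most $cN$ points. The margin $\eta$ does not depend on $N$, so conditions on $k$ points do not even become asymptotically exact as $k\to\infty$.

One could instead try matrix inequalities that couple all the points, possibly with auxiliary variables. The sets described in this way are the \emph{spectrahedral shadows}, that is, the linear images of solution sets of linear matrix inequalities. Our second result determines when such a description exists for all $N$.

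\begin{theorem}\label{thm:sdp}
\leavevmode
\begin{enumerate}
\item If $L_+=\mu_+$ or $L_-=\mu_-$, then $\K_N$ is a spectrahedral shadow for every $N$.
\item If $L_+>\mu_+$ and $L_->\mu_-$, then for $N\ge10$ neither $\K_N$ nor its closure is a spectrahedral shadow. If the endpoints are also rational, membership of rational Gram data in either set is coNP-hard, with the endpoints fixed and $N$ part of the input.
\end{enumerate}
\end{theorem}

When both intervals have positive length, the lack of a semidefinite description persists for the trajectories of one specially designed fixed-step method (Corollary~\ref{cor:method}). We also show that, for some endpoints, DAI is insufficient already on three points (Proposition~\ref{prop:three}). None of this affects the characterization or the convergence theorem in~\cite{szz2}.

\subsection{Related Work}

Two-point conditions characterize the jets of functions with Lipschitz gradient~\cite{wells} and of smooth strongly convex functions~\cite{thg}. For symmetric linear operators with spectrum in one interval, the exact conditions involve a matrix inequality on all the points~\cite{bhg}. Ryu, Taylor, Bergeling, and Giselsson~\cite{rtbg} showed that the natural pairwise conditions are insufficient for strongly monotone Lipschitz operators. Rubbens, Hendrickx, and Taylor~\cite{rht} strengthen insufficient conditions by requiring extension to one more point. Our obstructions likewise come from points outside the data. Most of the work lies in the converse direction, where interpolants must be constructed.

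Cibulka, Matou\v sek, and Pat\'ak~\cite{cmp} proved that three-monotone interpolation on the line has no characterization by boundedly many points. That problem does have a semidefinite formulation. Our use of locally sparse random graphs to obtain a uniform margin follows a standard approach to integrality gaps~\cite{ablt}. Theorem~\ref{thm:sdp} relies on the theorem of Bodirsky, Kummer, and Thom~\cite{bkt} on copositive matrices, and on the classical hardness of testing copositivity~\cite{ms,mk}. The new step is to realize the copositive cone inside $\K_N$.

For bi-Lipschitz maps without gradient structure, extension with extra dimensions is studied by Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{mmmr}. Proposition~\ref{prop:three} combines their three-point example and a slow-rotation argument going back to John~\cite{john} with the spiral saddle of~\cite{szz2}.

\subsection{Organization}

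Section~\ref{sec:rigidity} gives a membership test and a rigidity estimate. Section~\ref{sec:local} proves Theorem~\ref{thm:local}, and Section~\ref{sec:sdp} proves Theorem~\ref{thm:sdp}. Section~\ref{sec:special} treats trajectories and three-point data, and Section~\ref{sec:conclusion} lists open questions. Two elementary constructions are carried out in the appendices.

\section{Membership and Rigidity}\label{sec:rigidity}

We use the following facts from~\cite[Proposition~2.1]{szz2}. For $E\in\classF_{\mu_\pm,L_\pm}(\R^d)$, the gradient $g$ is a homeomorphism of $\R^d$. The function $E^\sharp(p):=\ip{p}{g^{-1}(p)}-E(g^{-1}(p))$ has gradient $g^{-1}$ and satisfies $D_E(x_1,x_2)=D_{E^\sharp}(g(x_2),g(x_1))$. Moreover,
\begin{align}
-\tfrac{L_-}{2}\norm{x_1-x_2}^2&\le D_E(x_1,x_2)\le\tfrac{L_+}{2}\norm{x_1-x_2}^2,\label{eq:primal}\\
-\tfrac{1}{2\mu_-}\norm{p_1-p_2}^2&\le D_{E^\sharp}(p_1,p_2)\le\tfrac{1}{2\mu_+}\norm{p_1-p_2}^2.\label{eq:dual}
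\end{align}

The interpolants in both theorems are certified by the following test.

\begin{lemma}\label{lem:member}
Let $E$ have a Lipschitz gradient on $\R^d$, and let $X_\pm$ be subspaces with $\dim X_++\dim X_-=d$. Suppose that at almost every point the Hessian $H$, viewed as a quadratic form, satisfies
\[
-L_-\Id\preceq H\preceq L_+\Id,\qquad H\succeq\mu_+\Id\ \text{ on }X_+,\qquad H\preceq-\mu_-\Id\ \text{ on }X_-.
\]
Then $E\in\classF_{\mu_\pm,L_\pm}(\R^d)$.
\end{lemma}

\begin{proof}
The conditions are convex in $H$. They therefore hold for the Hessian of any mollification of $E$, and for its average $\bar H$ along a segment. By the min--max principle, $\bar H$ has at least $\dim X_+$ eigenvalues in $[\mu_+,L_+]$ and at least $\dim X_-$ in $[-L_-,-\mu_-]$. Its spectrum thus lies in $\mathcal S$, and $\Delta g=\bar H\Delta x$ gives \eqref{eq:secants} for the mollification. Now pass to the limit.
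\end{proof}

Next, data whose slope is close to an inner endpoint nearly determine the jets on their convex hull. Given jets $(x_i,g_i,E_i)$ and weights $z_i\ge0$ of sum one, define the \emph{averaged jet} by
\[
\bar x:=\sum_i z_ix_i,\qquad \bar g:=\sum_i z_ig_i,\qquad
\bar E:=\sum_i z_i\Bigl(E_i-\tfrac12\ip{g_i-\bar g}{x_i-\bar x}\Bigr).
\]
For jets of a quadratic function, this is its jet at $\bar x$. Set
\[
S_\pm:=\sum_i z_i\ip{g_i-\bar g}{\,g_i-\bar g\mp\mu_\pm(x_i-\bar x)}.
\]

\begin{lemma}\label{lem:rigid}
For jets of any $E\in\classF_{\mu_\pm,L_\pm}(\R^d)$,
\[
\norm{g(\bar x)-\bar g}^2+|E(\bar x)-\bar E|\le C\min\{S_+,S_-\},
\]
where $C$ depends only, and continuously, on the four endpoints.
\end{lemma}

\begin{proof}
Replacing $E$ by $-E$ exchanges the signs, so it suffices to treat $S_+$. By \eqref{eq:dual}, the function $\phi(p):=\norm p^2/(2\mu_+)-E^\sharp(p)$ is convex and $\Lambda$-smooth, with $\Lambda:=1/\mu_++1/\mu_-$. Put $\hat x:=g^{-1}(\bar g)$ and $r_i:=\nabla\phi(g_i)-\nabla\phi(\bar g)$. Since $\nabla\phi(g(x))=g(x)/\mu_+-x$,
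\[
\sum_i z_ir_i=\hat x-\bar x,\qquad \sum_i z_i\ip{r_i}{g_i-\bar g}=\frac{S_+}{\mu_+}.
\]
Cocoercivity gives $\norm{r_i}^2\le\Lambda\ip{r_i}{g_i-\bar g}$, and hence $\norm{\hat x-\bar x}^2\le\Lambda S_+/\mu_+$. The gradient estimate follows because $g$ is $\max\{L_+,L_-\}$-Lipschitz.

For the value, the relation between $D_E$ and $D_{E^\sharp}$ gives
\[
\sum_i z_iD_\phi(\bar g,g_i)
=\sum_i z_i\left(\frac{\norm{g_i-\bar g}^2}{2\mu_+}-D_E(x_i,\hat x)\right)
=\frac{S_+}{2\mu_+}+E(\bar x)-\bar E-D_E(\bar x,\hat x).
\]
The left side lies in $[0,S_+/\mu_+]$, since $0\le D_\phi(\bar g,g_i)\le\ip{r_i}{g_i-\bar g}$. Bounding $|D_E(\bar x,\hat x)|$ by \eqref{eq:primal} completes the proof.
\end{proof}

\section{Locally Interpolable Data}\label{sec:local}

We attach two jets to each vertex of a graph. Lemma~\ref{lem:rigid} confines the gradient at their midpoint to a small ball. Each edge requires a displacement of this gradient at one of its two ends, and different edges at a vertex require orthogonal displacements. The ball will be large enough for a vertex to serve two edges, but too small for it to serve a fixed fraction of its edges.

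\subsection{The Data}

We need graphs of large degree whose small subgraphs are sparse. The standard proof of the next lemma is in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
For every $m\ge1$ and every positive multiple $n$ of $m$, there is a simple $m$-regular bipartite graph with $n$ vertices on each side and the following property. The edges inside any set of at most $n/(200m^2)$ vertices can each be assigned to one of their ends so that no vertex receives more than two.
\end{lemma}

For the rest of the paper, fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. Put
\[
\delta:=\tfrac14\min\{L_+-\mu_+,L_--\mu_-\},\qquad b(r):=r^2\chi(r),\qquad K:=\frac4\delta\sup|(b^2)''|.
\]
We shall choose first a large degree $m$ and then a small $\tau>0$, both independent of $n$. Let $A\in\{0,1\}^{n\times n}$ be the biadjacency matrix of the graph in Lemma~\ref{lem:graph}, and set
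\[
\eta:=K\tau^2,\qquad \tilde\mu_\pm:=\mu_\pm+\eta,\qquad \tilde L_\pm:=L_\pm-\tau/2.
\]
For $x=(u,v,s,t)\in(\R^n)^4$, define
\[
Q(x):=\tfrac12\Bigl(\tilde L_+\norm u^2-\tilde L_-\norm v^2+\tilde\mu_+\norm s^2-\tilde\mu_-\norm t^2\Bigr),\qquad
Q_\pm(x):=Q(x)\pm\tau\ip{u}{Av}.
\]
The data set $\D$ consists of the jets of $Q_+$ at the points $(e_i,0,\pm e_i,0)$ and the jets of $Q_-$ at the points $(0,e_j,0,\pm e_j)$, for $1\le i,j\le n$. Thus $N=4n$.

\subsection{Interpolating Small Subsets}

The following correction changes the gradient at a data point in two prescribed directions. It lowers the curvature in $s$ by at most $\eta=K\tau^2$, where $K$ does not depend on the degree.

\begin{lemma}\label{lem:ramp}
Let $J_1,\dots,J_n\subseteq\{1,\dots,n\}$ have at most two elements each, with every index lying in at most $m$ of them. If $\tau$ is small in terms of $m$ and $\delta$, there is a function $h(s,v)$ on $\R^n\times\R^n$ with Lipschitz gradient such that:
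\begin{enumerate}
\item at $(0,e_j)$, both $h$ and $\nabla h$ vanish;
\item at $(\pm e_i,0)$, both $h$ and $\nabla_sh$ vanish, and $\nabla_vh=2\tau\sum_{j\in J_i}e_j$;
\item almost everywhere, $-\eta\Id\preceq h_{ss}\preceq2\delta\Id$, $\ 0\preceq h_{vv}\preceq2\delta\Id$, and $\norm{h_{sv}}=O(\tau)$.
\end{enumerate}
The implied constant depends only on $m$ and $\delta$.
\end{lemma}

\begin{proof}
Define
\[
R(B,r):=\frac\delta2\Bigl[(r+B/\delta)_+^2-r_+^2\Bigr],\qquad
\gamma(r):=\frac\delta2(|r|-1)_+^2,\qquad
B_j(s):=2\tau\sum_{i:\,j\in J_i}b(s_i),
\]
and
\[
h(s,v):=\sum_j\Bigl[\chi(v_j)R(B_j(s),v_j)+\gamma(v_j)\Bigr]
+\sum_i\Bigl[\gamma(s_i)-\frac{2\tau^2|J_i|}{\delta}\,b(s_i)^2\Bigr].
\]
The first property follows from $R(0,\cdot)=0$ and $b(0)=b'(0)=0$. For the second, use in addition $b(\pm1)=1$ and the identities $R(B,0)=B^2/(2\delta)$ and $R_r(B,0)=B$ for $B\ge0$. The last term of $h$ cancels the value and the $s$-gradient contributed by $R$.

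For small $\tau$ we have $0\le B_j=O(\tau)$ and $B_j\le\delta$. When $0\le B\le\delta$ and $|r|\le3$,
\[
0\le R\le4B,\quad 0\le R_r\le B,\quad 0\le R_B\le4,\quad 0\le R_{Br}\le1,\quad 0\le R_{BB}\le1/\delta.
\]
Also, $R_{rr}$ equals $\delta$ for $-B/\delta<r<0$ and zero otherwise.

The matrix $h_{vv}$ is diagonal. Its $j$th entry is $R_{rr}+\gamma''\in[0,2\delta]$ if $|v_j|<2$, and $\delta+O(\tau)$ otherwise. Next,
\[
h_{ss}=\sum_j\chi(v_j)R_{BB}\nabla B_j\nabla B_j^\top
+\diag\Bigl(\gamma''(s_i)+2\tau b''(s_i)\sum_{j\in J_i}\chi(v_j)R_B\Bigr)
-\frac{2\tau^2}{\delta}\diag\Bigl(|J_i|\,(b^2)''(s_i)\Bigr).
\]
The Jacobian of $(B_j)_j$ has entries $O(\tau)$, with at most $m$ nonzero entries in each row and two in each column. Its norm is therefore $O(\tau)$, and the same reasoning applies to $h_{sv}$. Hence the first term above is positive semidefinite with norm $O(\tau^2)$. The entries of the second term lie in $[0,\delta+O(\tau)]$ if $|s_i|<2$, because $b''=2$ there, and they equal $\delta+O(\tau)$ otherwise. The third term has norm at most $K\tau^2=\eta$.
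\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}, part 1]
Take a subset of $\D$ of size at most $cN$, where $c:=1/(800m^2)$. Let $I$ and $J$ be the left and right vertices that it involves, and assign the edges between them as in Lemma~\ref{lem:graph}.

Let $h(s,v)$ be given by Lemma~\ref{lem:ramp}, where $J_i$ lists the other ends of the edges assigned to $i$. Define $\tilde h(t,u)$ in the same way from the edges assigned to right vertices. Put $A'_{ij}:=-A_{ij}$ if $j\in J$ and $(i,j)$ is not an edge assigned to $j$, and $A'_{ij}:=A_{ij}$ otherwise. We claim that
\[
E(u,v,s,t):=Q(u,v,s,t)+\tau\ip{u}{A'v}+h(s,v)-\tilde h(t,u)
\]
is the required interpolant.

At $(e_i,0,\pm e_i,0)$ with $i\in I$, only the $v$-gradient needs checking. Its $j$th entry is $-\tau+2\tau$ for an edge assigned to $i$, and $\tau A_{ij}$ in all other cases. This matches $Q_+$. At $(0,e_j,0,\pm e_j)$ with $j\in J$, the $i$th entry of the $u$-gradient is $\tau-2\tau$ for an edge assigned to $j$, and $-\tau A_{ij}$ in all other cases. This matches $Q_-$.

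Let $X_+$ be the $(u,s)$-space and $X_-$ the $(v,t)$-space. For small $\tau$, Lemma~\ref{lem:ramp} shows that the corresponding Hessian blocks satisfy
\[
\mu_+\Id\preceq H_{++}\preceq(L_+-\tau/2)\Id,\qquad
-(L_--\tau/2)\Id\preceq H_{--}\preceq-\mu_-\Id,\qquad
\norm{H_{+-}}=O(\tau).
\]
Once $\norm{H_{+-}}^2\le\frac\tau2\min\{L_+,L_-\}$, Schur complements give $-L_-\Id\preceq H\preceq L_+\Id$. Lemma~\ref{lem:member} now applies.
\end{proof}

\subsection{The Global Obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:local}, part 2]
We may assume $\eta\le\frac12\min\{\mu_+,\mu_-\}$. Suppose that some $E\in\classF_{\mu_\pm-\eta,L_\pm+\eta}(\R^d)$ interpolates $\D$. Consider the midpoints $p_i:=(e_i,0,0,0)$ and $q_j:=(0,e_j,0,0)$, which are orthonormal, and put
\[
\xi_i:=g(p_i)-\nabla Q_+(p_i),\qquad \zeta_j:=g(q_j)-\nabla Q_-(q_j).
\]
For the widened class and equal weights, the two jets at a left vertex have $S_+=2\eta\tilde\mu_+$. Those at a right vertex have $S_-=2\eta\tilde\mu_-$. By Lemma~\ref{lem:rigid},
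\[
\norm{\xi_i}^2+|E(p_i)-\tilde L_+/2|\le C_0\eta,\qquad
\norm{\zeta_j}^2+|E(q_j)+\tilde L_-/2|\le C_0\eta,
\]
where $C_0$ depends only on $\mu_\pm$ and $L_\pm$.

For an edge $(i,j)$, apply \eqref{eq:primal} from both midpoints:
\[
E(p_i)+\tau+\ip{\xi_i}{q_j}-\frac{L_-+\eta}{2}\le E(p_i+q_j)\le E(q_j)-\tau+\ip{\zeta_j}{p_i}+\frac{L_++\eta}{2}.
\]
It follows that
\[
2\tau\le\frac\tau2+(1+2C_0)\eta+|\ip{\xi_i}{q_j}|+|\ip{\zeta_j}{p_i}|.
\]
By Bessel's inequality, the mean of $|\ip{\xi_i}{q_j}|$ over the $m$ neighbors of $i$ is at most $\norm{\xi_i}/\sqrt m$, and similarly for $\zeta_j$. Averaging over all edges gives
\[
\frac32\tau\le(1+2C_0)K\tau^2+2\tau\sqrt{C_0K/m}.
\]
Choose $m\ge4C_0K$. This inequality then fails for all sufficiently small $\tau$, regardless of $n$ and $d$. Fixing such a $\tau$, small enough also for part 1, proves the theorem.
\end{proof}

\section{Semidefinite Representability}\label{sec:sdp}

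In this section we pass from $E$ to
\[
f:=\frac{E+\frac{L_-}{2}\norm{\cdot}^2}{L_++L_-},\qquad\text{and set}\qquad
\beta:=\frac{L_--\mu_-}{L_++L_-},\quad \alpha:=\frac{L_-+\mu_+}{L_++L_-}.
\]
Then $f$ is convex and $1$-smooth, and $\mathcal S$ becomes $[0,\beta]\cup[\alpha,1]$. The substitution acts on Gram data by an invertible linear map. Until Section~\ref{sec:degenerate} we assume that both intervals have positive length, so that $0<\beta<\alpha<1$.

\subsection{Encoding a Quadratic Form}

We begin in the plane. For $0<\lambda<\alpha<\sigma$, give $\R^2$ the Euclidean norm
\[
\norm{(v,w)}^2:=Vv^2+Ww^2,\qquad
V:=\frac{\sigma-\lambda}{\lambda(\alpha-\lambda)},\quad W:=\frac{\sigma-\lambda}{\sigma(\sigma-\alpha)}.
\]
Inner products, gradients, and eigenvalues refer to this norm. Define
\[
Q:=\tfrac12\bigl(\lambda Vv^2+\sigma Ww^2\bigr),\qquad P:=Q-\tfrac12(v+w)^2.
\]
The Hessian of $Q$ has eigenvalues $\lambda$ and $\sigma$. Since $\nabla P=\bigl(\lambda v-\frac{v+w}{V},\,\sigma w-\frac{v+w}{W}\bigr)$, the Hessian of $P$ has eigenvalue $0$ on $(\alpha-\lambda,\sigma-\alpha)$ and eigenvalue $\alpha$ on $(\lambda,-\sigma)$. Consider the points
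\[
a:=\frac{(1-\lambda)(\sigma-\alpha)}{\alpha(1-\alpha)}\cdot\frac{(\lambda,-\sigma)}{\sigma-\lambda},\qquad b:=(1,0),
\]
at which $\nabla P(a)=\alpha a$ and $\nabla Q(b)=\lambda b$. Their inner products are affine in $\sigma$:
\begin{equation}\label{eq:gram}
\norm a^2=\frac{(1-\lambda)^2(\sigma-\alpha)}{\alpha(1-\alpha)^2(\alpha-\lambda)},\qquad
\ip ab=\frac{(1-\lambda)(\sigma-\alpha)}{\alpha(1-\alpha)(\alpha-\lambda)},\qquad
\norm b^2=\frac{\sigma-\lambda}{\lambda(\alpha-\lambda)}.
\end{equation}

For two jets $(x_1,p_1,f_1)$ and $(x_2,p_2,f_2)$, let
\[
T:=f_2-f_1-\ip{p_1}{x_2-x_1}-\tfrac12\norm{p_2-p_1}^2.
\]
Any two jets of a convex $1$-smooth function satisfy $T\ge0$. For the jets of $P$ at $a$ and of $Q$ at $b$, \eqref{eq:gram} gives
\begin{equation}\label{eq:T}
2T=\lambda(1-\lambda)\norm b^2+\alpha(1-\alpha)\norm a^2-2\alpha(1-\lambda)\ip ab=\frac{1-\lambda}{1-\alpha}(1-\sigma).
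\end{equation}

Now let $M$ be a symmetric $n\times n$ matrix with operator norm $\norm M\le(1-\alpha)/2$, and put $\beta_0:=\beta(1-\alpha)/2$. We form the orthogonal sum of two spaces:
\begin{itemize}
\item a plane with coordinates $(v_0,w_0)$ and parameters $(\lambda,\sigma)=(\beta_0,1)$;
\item the space of $(v',w')\in\R^n\times\R^n$, with $(\lambda,\sigma)=(\beta,\Id-M)$ substituted into the formulas above. In an eigenbasis of $M$, this is a sum of $n$ planes.
\end{itemize}
We write $v=(v_0,v')$, $w=(w_0,w')$, and $y:=v+w$, and keep the names $P$ and $Q$ for the sums of the planar quadratics. Thus $P=Q-\frac12|y|^2$, where $|\cdot|$ is the unweighted coordinate norm. The two norms are equivalent, with constants depending only on $\alpha$ and $\beta$.

For $z\in\R^n$, let $a(z)$ have component $a$ in the first plane. In the plane belonging to the $j$th eigenvector of $M$, let it have component $a$ multiplied by the $j$th eigencoordinate of $z$. Define $b(z)$ likewise. Then
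\begin{equation}\label{eq:points}
\begin{aligned}
&v=y=(1,z) &&\text{at }b(z),\\
&y=-\frac1\alpha\Bigl(1-\beta_0,\ (1-\beta)\bigl(\Id-\tfrac{M}{1-\alpha}\bigr)z\Bigr) &&\text{at }a(z).
\end{aligned}
\end{equation}
By \eqref{eq:T}, the jets of $P$ at $a(z)$ and of $Q$ at $b(z)$ satisfy
\begin{equation}\label{eq:TM}
2T=\frac{1-\beta}{1-\alpha}\,z^\top Mz.
\end{equation}

Let $Z$ be the simplex with vertices $e_1/4,\dots,e_n/4$. Our data for $f$ are the jets of $P$ at $a(e_i/4)$ and of $Q$ at $b(e_i/4)$, for $1\le i\le n$. Write $\G(M)$ for the Gram data of the corresponding $2n$ jets for $E$. By \eqref{eq:gram}, the map $\G$ is affine. Its coefficients are rational if the endpoints are.

Recall that $M$ is \emph{copositive} if $z^\top Mz\ge0$ on $Z$, and \emph{strictly copositive} if $z^\top Mz>0$ on $Z$.

\begin{proposition}\label{prop:cop}
There is $\varepsilon_0>0$, independent of $n$ and locally uniform in the endpoints, such that the following hold whenever $0<\varepsilon\le\varepsilon_0$ and $\norm M\le\varepsilon$.
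\begin{enumerate}
\item If $\G(M)$ lies in the closure of $\K_{2n}$, then $M$ is copositive.
\item If $z^\top Mz\ge\varepsilon^{5/4}$ for all $z\in Z$, then $\G(M)\in\K_{2n}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of part 1]
Take interpolable data sets whose Gram data converge to $\G(M)$, and fix $z\in Z$. In each data set, average the first $n$ jets with the weights $4z_i$, and do the same for the last $n$.

Consider $S_+$ for the first group, $S_-$ for the second group, and $T$ for the two averaged jets of $f$. All three are linear functions of the Gram data. The first two tend to zero, because the gradient increments of $f$ in the limiting data are $\alpha\Delta x$ within the first group and $\beta\Delta x$ within the second. The third tends to the value given by \eqref{eq:TM}.

By Lemma~\ref{lem:rigid}, the averaged jets differ by $o(1)$ from true jets of the interpolants, for which $T\ge0$. All vectors involved are bounded, so $z^\top Mz\ge0$.
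\end{proof}

\subsection{Constructing the Interpolant}

For part 2 we must join $P$ to $Q$. When $M$ has a negative eigenvalue, $Q$ has curvature larger than one. We remove this excess with a correction that acts transversally to the directions $(1,z)$, $z\in Z$. Along those directions, copositivity itself supplies the needed bound.

For $y=(y_0,y')\in\R\times\R^n$, let $\vartheta(y)\in[0,\pi]$ be its angle with the positive $y_0$-axis, and put $\Omega:=\{y:\vartheta(y)<\pi/4,\ 0<|y|<2\}$. The following functions are constructed in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:aux}
There are absolute constants $c_1,C_1>0$ and, for each $n$, functions $\Psi(y)$ and $k(p,y)\ge0$, where $p\in\R^n$, that have Lipschitz gradients and the following properties. Statements on second derivatives hold almost everywhere.
\begin{enumerate}
\item For $z\in Z$, $\Psi$ vanishes near $(1,z)$ and $k(z,(1,z))=0$. Where $\vartheta\ge7\pi/8$ we have $\Psi=\frac12|y|^2$, and where $\vartheta\ge3\pi/8$ we have $k=0$.
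\item We have $0\preceq\nabla^2\Psi\preceq\Id$ and $\norm{\nabla^2k}\le C_1$. Moreover, $\nabla^2\Psi\preceq\frac34\Id$ where $\vartheta<3\pi/8$, and $\nabla^2\Psi\succeq c_1\Id$ outside $\Omega$.
\item For $y\in\Omega$, the second derivative of $k$ in every direction $(\xi,(0,\xi))$, $\xi\in\R^n$, is nonnegative.
\item For $y\in\Omega$ and every $p$, there is $z\in Z$ such that the second derivative of $k$ in every direction $(0,\zeta)$ is at least $|\zeta'-\zeta_0z|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cop}, part 2]
Constants $c,C>0$ below depend only, and locally uniformly, on $\alpha$ and $\beta$. We take $\varepsilon$ small in terms of them. Put $\theta:=\varepsilon^{2/3}$ and
\[
f(v,w):=Q(v,w)-\Psi(v+w)-\theta\,k(v',v+w).
\]
Let $z\in Z$. By \eqref{eq:points} and Lemma~\ref{lem:aux}(1), $f$ has the jet of $Q$ at $b(z)$; here $\nabla k=0$ because $k$ attains its minimum. At $a(z)$, the inequality $\beta_0<\beta$ gives $|y'|\le-y_0/4$, and hence $\vartheta(y)>7\pi/8$. Thus $f=P$ near $a(z)$, and $f$ interpolates the data.

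Write $H$ for the second derivative of $f$ in a direction $(\xi,\zeta)$ of the $(v,w)$-space. In the rest of the proof, $P$, $Q$, and $\norm\cdot^2$ are evaluated at $(\xi,\zeta)$. Let $X_+$ be the $\alpha$-eigenspace of the Hessian of $P$, and let
\[
X_-:=\{(\xi,\zeta):\ \zeta'=0,\ \xi_0+\zeta_0=0\}.
\]
Both subspaces have dimension $n+1$. By Lemma~\ref{lem:member}, it suffices to prove that $0\le H\le\norm\cdot^2$ in all directions, that $H\ge\alpha\norm\cdot^2$ on $X_+$, and that $H\le\beta\norm\cdot^2$ on $X_-$.

\smallskip
\emph{The two lower bounds.} Where $\vartheta(y)>3\pi/8$, we have $H\ge2P$, which gives both. Where $\vartheta(y)<3\pi/8$,
\[
H\ge2P+\tfrac14|\xi+\zeta|^2-C\theta\norm\cdot^2.
\]
The first two terms sum to $\frac32P+\frac12Q\ge\frac{\beta_0}{4}\norm\cdot^2$, so $H\ge0$. On $X_+$ we have $2P=\alpha\norm\cdot^2$. We also have $|\xi+\zeta|^2\ge c\norm\cdot^2$ there, because each planar eigenvector $(\lambda,-\sigma)$ has coordinate sum of modulus at least $\alpha-\beta$. Hence $H\ge\alpha\norm\cdot^2$ on $X_+$.

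\smallskip
\emph{The upper bound on $X_-$.} Let $V_0,W_0$ be the weights of the first plane. The choice of $\beta_0$ gives
\[
(\beta-\beta_0)V_0\ge\frac\beta2\cdot\frac{1-\beta_0}{\beta_0}=\frac{1-\beta_0}{1-\alpha}=W_0.
\]
Therefore, on $X_-$,
\[
2Q-\beta\norm\cdot^2=\bigl[(\beta_0-\beta)V_0+(1-\beta)W_0\bigr]\xi_0^2\le0.
\]
Along $X_-$, the argument $(v',y)$ moves in the direction $(\xi',(0,\xi'))$. For $y\in\Omega$, both $\Psi$ and $k$ have nonnegative second derivative in this direction. For $y\notin\Omega$, the second derivative of $\Psi+\theta k$ is at least $(c_1-C\theta)|\xi'|^2\ge0$. In both cases $H\le\beta\norm\cdot^2$.

\smallskip
\emph{The upper bound in all directions.} On the last $n$ planes, $W=\frac{1-\beta}{1-\alpha}\Id+O(\varepsilon)$. Hence
\begin{equation}\label{eq:excess}
\norm\cdot^2-2Q\ge c|\xi|^2+\frac{1-\beta}{1-\alpha}\,\zeta'^\top M\zeta'-C\varepsilon^2|\zeta|^2.
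\end{equation}
For $y\notin\Omega$, it follows that
\[
\norm\cdot^2-H\ge c|\xi|^2+c_1|\xi+\zeta|^2-C\theta\bigl(|\xi|^2+|\zeta|^2\bigr)\ge0.
\]

For $y\in\Omega$, take $z$ from Lemma~\ref{lem:aux}(4) and put $r:=\zeta'-\zeta_0z$. The second derivative of $k(v',v+w)$ in the direction $(\xi,\zeta)$ is at least $|r|^2-C|\xi|(|\xi|+|\zeta|)$. The hypothesis on $M$ gives
\[
\zeta'^\top M\zeta'\ge\varepsilon^{5/4}\zeta_0^2-\varepsilon|r|\bigl(|r|+|\zeta_0|\bigr).
\]
Combining these bounds with \eqref{eq:excess} and the convexity of $\Psi$, we obtain
\[
\norm\cdot^2-H\ge c|\xi|^2+\theta|r|^2+\varepsilon^{5/4}\zeta_0^2
-C\Bigl[\theta|\xi|\bigl(|\xi|+|r|+|\zeta_0|\bigr)+\varepsilon|r|\bigl(|r|+|\zeta_0|\bigr)+\varepsilon^2\zeta_0^2\Bigr].
\]
In the variables $|\xi|$, $\varepsilon^{1/3}|r|$, and $\varepsilon^{5/8}|\zeta_0|$, the first three terms form a fixed positive definite quadratic form. Every coefficient in the bracket becomes $O(\varepsilon^{1/24})$. The right side is therefore nonnegative for small $\varepsilon$.
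\end{proof}

\subsection{Nonrepresentability and Hardness}

We use three known results.
\begin{itemize}
\item Spectrahedral shadows are preserved by affine images and preimages, finite intersections and sums, conic hulls, and closure~\cite[Chapter~3]{np}.
\item The cone of $5\times5$ copositive matrices is not a spectrahedral shadow~\cite[Corollary~3.18]{bkt}.
\item If a graph has adjacency matrix $A$ and independence number $s$, then the minimum of $z^\top(\Id+A)z$ over the standard simplex is $1/s$~\cite{ms}.
\end{itemize}

\begin{lemma}\label{lem:sandwich}
No spectrahedral shadow contained in $\overline{\K_{10}}$ contains all the points $\G(M)$ given by Proposition~\ref{prop:cop}(2) with $n=5$.
\end{lemma}

\begin{proof}
If $\K$ were such a set, then $\mathcal C:=\{M:\norm M\le\varepsilon_0,\ \G(M)\in\K\}$ would be a spectrahedral shadow. By Proposition~\ref{prop:cop}(1), its elements are copositive. If $M$ is strictly copositive with norm one, then $\varepsilon M$ satisfies the hypothesis of Proposition~\ref{prop:cop}(2) for small $\varepsilon$, so $\varepsilon M\in\mathcal C$. The closed conic hull of $\mathcal C$ is therefore the copositive cone, a contradiction.
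\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}, part 2]
Suppose that $\K_N$ or its closure is a spectrahedral shadow for some $N\ge10$. Projecting onto the Gram data of the first ten jets and taking the closure shows that $\overline{\K_{10}}$ is one. This contradicts Lemma~\ref{lem:sandwich}.

For hardness, take a graph on $n$ vertices with adjacency matrix $A$, and an integer $2\le s\le n$. We may take $\varepsilon_0$ rational. Put
\[
\varepsilon:=\min\{\varepsilon_0,(32n^3)^{-4}\},\qquad
M:=\frac{\varepsilon}{n^2}\Bigl[(s-\tfrac12)(\Id+A)-\mathbf 1\mathbf 1^\top\Bigr].
\]
Then $\norm M\le\varepsilon$, and $\G(M)$ is computable in polynomial time. If the graph has an independent set of size $s$, then $M$ is not copositive, so $\G(M)\notin\overline{\K_{2n}}$. Otherwise, on $Z$,
\[
z^\top Mz\ge\frac{\varepsilon}{16n^2}\left(\frac{s-1/2}{s-1}-1\right)\ge\frac{\varepsilon}{32n^3}\ge\varepsilon^{5/4},
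\]
so $\G(M)\in\K_{2n}$. This is a reduction from the complement of the independent set problem.
\end{proof}

\subsection{An Interval of Length Zero}\label{sec:degenerate}

If one interval is a point, every function in the class splits as a direct sum.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}, part 1]
After replacing $E$ by $-E$ if necessary, assume $L_-=\mu_-$, so that $\beta=0$. With $p:=\nabla f$, convexity and the first inequality in \eqref{eq:secants} give
\begin{equation}\label{eq:flat}
0\le\ip{\Delta p}{\Delta x}\le\norm{\Delta p}^2/\alpha.
\end{equation}
Let $f^*$ be the convex conjugate of $f$, and let $U$ be the relative interior of $\dom f^*$. The subdifferential $\partial f^*=(\nabla f)^{-1}$ is nonempty on $U$. By \eqref{eq:flat}, both $f^*$ and $\norm\cdot^2/(2\alpha)-f^*$ are convex on $U$. The gradient of $f^*$ within the affine hull of $U$ is therefore $1/\alpha$-Lipschitz.

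Suppose that $U$ has a relative boundary point $p_0$. These gradients remain bounded near $p_0$, so $p_0=\nabla f(x_0)$ for some $x_0$. Fix $p_1=\nabla f(x_1)\in U$, and choose an outer normal $\nu$ to $\dom f^*$ at $p_0$ with $\ip{\nu}{p_0-p_1}>0$. Then $\nabla f(x_0+t\nu)=p_0$ for every $t\ge0$. For large $t$, the pair $x_0+t\nu,\,x_1$ violates \eqref{eq:flat}.

Hence $\dom f^*$ is an affine subspace, parallel to some linear subspace $X$, and $f^*$ is $1/\alpha$-smooth on it. Conjugating back, $f$ is the direct sum of an $\alpha$-strongly convex function on $X$ and a linear function on $X^\perp$. Equivalently, $E$ is the direct sum of a $\mu_+$-strongly convex, $L_+$-smooth function and a quadratic with Hessian $-\mu_-\Id$. Conversely, every such sum belongs to the class.

Thus $\K_N$ is the sum of the Gram cones of these two simpler classes. Each is described by positive semidefiniteness of the Gram matrix and finitely many linear constraints. For the strongly convex class with $L_+>\mu_+$, this is the interpolation theorem of~\cite{thg}. For quadratics with Hessian $\lambda\Id$, the constraints are $\norm{\Delta g-\lambda\Delta x}^2=0$ and $D_E=\frac\lambda2\norm{\Delta x}^2$ on all pairs. Hence $\K_N$ is a spectrahedral shadow.
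\end{proof}

\section{Trajectories and Three-Point Data}\label{sec:special}

\subsection{A Fixed-Step Method}

Performance estimation only needs the data that a given method can generate. This restriction does not restore semidefinite representability in general. With $\lambda:=(\mu_++L_+)/2$, consider the method that starts at $y_0$ and visits
\begin{equation}\label{eq:method}
y_i:=y_0+\frac i\lambda\,g(y_0),\qquad z_i:=y_0+\frac{g(y_i)-(i+2)g(y_0)}{\lambda},\qquad 1\le i\le10.
\end{equation}
It is designed for the proof and is not proposed as a solver.

\begin{corollary}\label{cor:method}
Suppose $L_+>\mu_+$ and $L_->\mu_-$. Let $\mathcal T$ be the set of Gram data of the $21$ jets visited by \eqref{eq:method}, over all $d$, all $E\in\classF_{\mu_\pm,L_\pm}(\R^d)$, and all $y_0$. Neither $\mathcal T$ nor its closure is a spectrahedral shadow.
\end{corollary}

\begin{proof}
Let $\K\subseteq\overline{\K_{10}}$ be the closure of the projection of $\mathcal T$ onto the data at $z_1,\dots,z_{10}$. It suffices to show that $\K$ is not a spectrahedral shadow.

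For small $\delta>0$, take $E\in\classF_{\mu_\pm+\delta,L_\pm-\delta}(\R^d)$ and points $x_1,\dots,x_{10}$. With $x_0:=0$ and $R>0$, define on $\R^d\times\R$
\[
\tilde E(x,t):=E(x)+\frac\lambda2t^2+\chi(\norm x/R)\sum_{i=0}^{10}\chi\bigl(8(t/R-i-1)\bigr)\ip{\lambda x_i-g(0)}{x}.
\]
The last term has Hessian $O(1/R)$. By the triangle inequality in \eqref{eq:secants}, $\tilde E\in\classF_{\mu_\pm,L_\pm}(\R^{d+1})$ for large $R$. Started at $y_0=(0,R)$, the method visits $y_i=(0,(i+1)R)$, where the gradient is $\lambda(x_i,(i+1)R)$. It then visits $z_i=(x_i,0)$, where $\tilde E$ has the jet of $E$ at $x_i$.

Thus $\K$ contains all ten-point Gram data of every such narrower class. The data $\G(M)$ depend continuously on the endpoints, and $\varepsilon_0$ is locally uniform. Letting $\delta\downarrow0$ shows that $\K$ contains the points named in Lemma~\ref{lem:sandwich}, and that lemma completes the proof.
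\end{proof}

\subsection{Three Points}

Since DAI involves three points, one might expect it to be exact at least for $N=3$. The spiral saddle of~\cite{szz2} rules this out for some endpoints.

\begin{proposition}\label{prop:three}
Let $\mu_\pm=1-\varepsilon$ and $L_\pm=1+\varepsilon$ with $0<\varepsilon<1$. Interpolability of three jets is not a semialgebraic condition jointly in $\varepsilon$ and the Gram data. In particular, for some $\varepsilon$ there are three jets that satisfy every instance of DAI in~\cite[Theorem~1.2]{szz2} and are not interpolable.
\end{proposition}

\begin{proof}
For a unit vector $e$ and small $r>0$, let $\varepsilon(r)$ be the infimum of those $\varepsilon$ for which the jets
\[
(0,0,0),\qquad (e,e,\tfrac12),\qquad (re,-re,-\tfrac12r^2)
\]
are interpolable. By~\cite[Appendix~A]{szz2}, the function $\frac12t^2\sin(2\varphi-2\omega\log t)$, in polar coordinates $(t,\varphi)$, is uniformly nondegenerate with endpoints $1+O(\omega)$ for small $\omega>0$. For $\omega=\pi/(2\log(1/r))$ it has these jets on the ray $\varphi=\pi/4$. Thus $\varepsilon(r)\to0$ as $r\to0$.

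Conversely, take any interpolant with $\varepsilon\le1/2$. For $t/2\le t'\le t$, \eqref{eq:secants} determines the squared side lengths of the triangle $0,\,g(t'e),\,g(te)$ up to $O(\varepsilon)t^2$. By the law of cosines, the angle between $g(t'e)$ and $g(te)$ is $O(\sqrt\varepsilon)$. The angle between $g(re)$ and $g(e)$ is $\pi$. Summing over dyadic scales gives $\varepsilon(r)\ge c/\log^2(1/r)$ for an absolute constant $c>0$.

A semialgebraic function tending to zero as $r\to0$ is $O(r^q)$ for some $q>0$. Hence $\varepsilon(r)$ is not semialgebraic, which proves the first assertion. The validity of all instances of DAI is necessary for interpolability, and it is a semialgebraic condition by the Tarski--Seidenberg theorem. It therefore cannot be sufficient for every $\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

DAI characterizes uniformly nondegenerate functions, but when both curvature intervals have positive length it cannot be completed to an interpolation theorem of the classical kind. Conditions on boundedly many points miss the class by a fixed margin, and semidefinite conditions cannot be exact from ten points onward. These results limit what a general system of inequalities can certify. They are not oracle lower bounds, and DAI may still give tight estimates for particular methods.

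Two questions remain open. The margin in Theorem~\ref{thm:local} is small, and we do not know whether data satisfying DAI always become interpolable after the endpoints are relaxed by a large constant factor. We also do not know the least $N$ for which $\K_N$ fails to be a spectrahedral shadow.

\appendix

\section{Locally Sparse Graphs}\label{app:graph}

We prove Lemma~\ref{lem:graph}. Write $n=m\ell$ and divide each side into $m$ blocks of size $\ell$. Join every left block to every right block by an independent, uniformly random perfect matching. The resulting graph is simple and $m$-regular. Any $r\le\ell/2$ prescribed pairs are all edges with probability at most $(2/\ell)^r$.

For $k\le n/(200m^2)$, the probability that some $k$ vertices span at least $2k$ edges is therefore at most
\[
\binom{2n}{k}\binom{k^2}{2k}\left(\frac2\ell\right)^{2k}\le\left(\frac{2e^3m^2k}{n}\right)^k\le4^{-k}.
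\]
These bounds sum to less than one, so some graph has no such vertex set. Inside a set of at most $n/(200m^2)$ vertices of this graph, any collection of edges touches at least half as many vertices as it has edges. Hall's theorem, applied to the edges and two copies of each vertex, gives the assignment.

\section{The Auxiliary Functions}\label{app:aux}

We prove Lemma~\ref{lem:aux}. All constants in this appendix are independent of $n$.

\smallskip
\emph{The function $\Psi$.} Let $K_j$ be the closed convex cone $\{\vartheta\le j\pi/8\}$ for $j=1,2,3$, and let $K_4:=K_2\cap\{|y|\le3/2\}$. Put
\[
\Psi:=\tfrac14(\psi_1+\psi_2+\psi_3+\psi_4),\qquad \psi_j:=\tfrac12\dist(\cdot,K_j)^2.
\]
Each $\psi_j$ is convex and $1$-smooth. Since $|z|\le1/4<\tan(\pi/8)$ on $Z$, the points $(1,z)$ are interior to all four sets. Where $\vartheta\ge7\pi/8$, all four projections are zero. Also, $\psi_3$ vanishes on $K_3$. These observations give every assertion on $\Psi$ except the lower bound outside $\Omega$, for which there are three cases.
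\begin{itemize}
\item If $\vartheta<\pi/4$ and $|y|>2$, then $\psi_4=\frac12(|y|-\frac32)^2$ has Hessian at least $\frac14\Id$.
\item If $\vartheta>5\pi/8$, then $\nabla^2\psi_1=\Id$.
\item If $\pi/4<\vartheta<5\pi/8$, then for $j=1,2$ the distance to $K_j$ is $d_j=|y'|\cos\frac{j\pi}{8}-y_0\sin\frac{j\pi}{8}$. Hence
\[
\nabla^2\psi_j=\nabla d_j\nabla d_j^\top+\frac{d_j\cos(j\pi/8)}{|y'|}\,\Pi,
\]
where $\Pi$ projects onto the orthogonal complement of the plane spanned by $y$ and the $y_0$-axis. The unit vectors $\nabla d_1$ and $\nabla d_2$ lie in that plane and form the angle $\pi/8$. Moreover, $d_1\ge|y|\sin(\pi/8)$. Thus $\nabla^2\psi_1+\nabla^2\psi_2$ is uniformly positive definite.
\end{itemize}

\emph{The function $k$.} Let $F(p):=\chi(|p|)\,p$. Then $|F|\le3$, and the first two derivatives of $F$ are bounded by absolute constants. Fix an absolute constant $\Lambda\ge16$ with $8|F''(p)[\xi,\xi]|\le\Lambda|\xi|^2$, and put
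\[
\Gamma_0(p):=\dist(p,Z)^2+\Lambda(|p|-1)_+^2.
\]
This function is convex, has a Lipschitz gradient, and satisfies $|\nabla\Gamma_0|^2\le4(1+\Lambda)\Gamma_0$. Furthermore, $\nabla^2\Gamma_0\succeq\Lambda\Id$ for $|p|>2$, and $\Gamma_0<5\Lambda$ for $|p|\le3$.

Since $\int^\infty dt/t$ diverges, there is a smooth, nondecreasing, eventually constant function $\varphi$ on $[0,\infty)$ with $\varphi(t)=t$ on $[0,5\Lambda]$ and $|t\varphi''(t)|\le1/(8(1+\Lambda))$. Set $\Gamma:=\varphi\circ\Gamma_0$ and
\[
k(p,y):=\chi\bigl(8\vartheta(y)/\pi\bigr)\,\chi(|y|)\,\Bigl[|y'-y_0F(p)|^2+y_0^2\,\Gamma(p)\Bigr],\qquad k(p,0):=0.
\]
The assertions on $k$ in property (1) are immediate. The bracket is a quadratic form in $y$ whose matrix is bounded, together with its first two derivatives in $p$. The cutoff vanishes for $|y|\ge3$, and its $j$th derivative is $O(|y|^{-j})$ for $j\le2$. Hence $\nabla k=O(|y|)$, and $\nabla k$ is Lipschitz with an absolute constant. This completes property (2).

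On $\Omega$ the cutoff equals one and $|y'|\le y_0\le2$. The second derivative in property (3) is
\[
2\,|\xi-y_0F'\xi|^2-2y_0\ip{y'-y_0F}{F''[\xi,\xi]}+y_0^2\,\Gamma''[\xi,\xi].
\]
It is nonnegative in each of the following ranges.
\begin{itemize}
\item For $|p|<2$, the middle term vanishes and $\Gamma=\Gamma_0$ is convex.
\item For $2<|p|<3$, the middle term is at least $-\Lambda y_0^2|\xi|^2$, and the last is at least $\Lambda y_0^2|\xi|^2$.
\item For $|p|>3$, we have $F=0$ and $\Gamma''[\xi,\xi]\ge-|\varphi''(\Gamma_0)|\,|\nabla\Gamma_0|^2|\xi|^2\ge-\frac12|\xi|^2$.
\end{itemize}

For property (4), let $z$ be the point of $Z$ nearest to $F(p)$. We claim that $\Gamma(p)\ge|F(p)-z|^2$. For $|p|\le2$ this holds because $F(p)=p$. For $|p|>2$ it holds because $\Gamma(p)\ge\Lambda\ge16$. The second derivative in the direction $(0,\zeta)$ is therefore at least
\[
2|\zeta'-\zeta_0F(p)|^2+2\zeta_0^2|F(p)-z|^2\ge|\zeta'-\zeta_0z|^2.
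\]

\end{document}
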